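# Eager and Tolerant Users near Capacity: Optimal Sojourn Times under Partial Size Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A link carries eager calls, which are served at once or lost, and tolerant jobs, which queue. We assume Poisson arrivals, exponential eager calls, and loads at which stability requires some voluntary blocking. When a fraction $\delta$ of the capacity goes unused, the pseudo conservation law of Kavitha and Sinha gives static schedulers a sojourn time of order $1/\delta$. We find the best possible order over all non-anticipating, pre-emptive schedulers. The result covers any tolerant size distribution with a finite moment of order above one, and any size information attached independently to each job on arrival. No fluid limit is taken.

For exponential tolerant jobs, sorting sizes into a fixed number $m$ of optimally chosen intervals gives order $(\log(1/\delta))^{1/m}$. Exact sizes give order $\log\log(1/\delta)$, and here we find the optimum up to an additive constant. For every distribution covered, one fixed bit per job is as good as its exact size, up to a constant factor.

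## I. Introduction

Voice and data calls place different demands on a shared link. A voice call is *eager*: it leaves unless service starts immediately. A data call is *tolerant*: it waits, and is concerned with its total time in the system. The achievable region is the set of pairs (block probability, expected sojourn time) that schedulers can deliver to the two classes.

Kavitha and Sinha [1] introduced this region. They conjectured a pseudo conservation law for static schedulers, which ignore the tolerant queue, in a limit of short and frequent eager jobs. The law was proved in [2]. An example in [1] shows that dynamic schedulers do better. We ask how much better they can do.

The question is sharpest near the least block probability compatible with stability, where the unused capacity $\delta$ tends to zero. The formulas of [1], including those for its dynamic example, give sojourn times of order $1/\delta$. The optimum turns out to depend on what the scheduler knows about the sizes of data calls. For the exponential jobs of [1], with $\ell=\log(1/\delta)$ and under the load condition (1) below, we prove the following.

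| Known about each tolerant job | Least expected sojourn time |
|---|---|
| Nothing | $\Theta(\ell)$ |
| Which of $m$ best-chosen intervals contains its size ($m$ fixed) | $\Theta(\ell^{1/m})$ |
| The parity of $\lfloor\log_2(\text{size})\rfloor$ | $\Theta(\log \ell)$ |
| Its size | $\lambda_\tau^{-1}\log_b \ell+O(1)$, with $b$ explicit |

All four orders are instances of one law, valid for general sizes and general information. The gain comes from holding a few long jobs in reserve. They keep the server from idling while adding little to the queue length.

The closest work is that of Chaudhary, Kavitha and Nair [3]. They show that thresholds on the tolerant queue span the dynamic Pareto frontier in the fluid limit. They assume exponential tolerant jobs, served serially and without size information, and stability under every eager sub-policy. We drop these restrictions, and use their threshold idea in Section V.

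Asymptotic trade-offs between delay and a resource constraint have been studied since Berry and Gallager [4]; see [5]. The logarithmic order in the first row is familiar. Spencer, Sudan and Xu [6] obtain it for online admission control, and improve on it using knowledge of future arrivals. Our schedulers have no such knowledge.

Shortest remaining processing time (SRPT) minimizes the queue length for a given input [7], [8]. In an uncontrolled $M/M/1$ queue it saves only a logarithmic factor in heavy traffic [9]. Marin et al. [10] analyse SRPT with occupancy-dependent speeds. The value of a small amount of size advice is studied in [11], [12]. These works do not give the optimal trade-off between blocking and delay.

Section II describes the model. Section III states the general law and its lower bound. Sections IV and V give the matching schedulers, and Section VI gives examples. Longer proofs are in the appendices.

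## II. Problem Statement and System Model

A unit-capacity server is shared by eager ($\epsilon$) and tolerant ($\tau$) customers. They arrive in independent Poisson streams of rates $\lambda_\epsilon$ and $\lambda_\tau$. The system starts empty.

*Eager calls.* Their sizes are independent and exponential with rate $\mu_\epsilon$, and are not known in advance. At most $K$ may be present, and an admitted call stays until completed. Put $\rho_\epsilon=\lambda_\epsilon/\mu_\epsilon$.

*Tolerant jobs.* Each has a size $B>0$ and a **label** $\sigma$. The pairs $(\sigma,B)$ are IID with an arbitrary known joint law, and the label is revealed on arrival. A constant label gives no information, while $\sigma=B$ gives the exact size. The **age** of a job is the service it has received. Put $\rho_\tau=\lambda_\tau E[B]$.

*Schedulers.* A scheduler admits calls and divides the capacity using the observed history. It may randomize, pre-empt and idle. The schedulers we construct never idle when there is work, and give each admitted call a rate of at least $1/K$.

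### A. Achievable region

Let $N(t)$ be the number of $\tau$-jobs present. Following Little's law, define

$$P_B=\limsup_{t\to\infty}\frac{E[\text{calls blocked by }t]}{\lambda_\epsilon t},\qquad E[S_\tau]=\limsup_{t\to\infty}\frac1{\lambda_\tau t}\int_0^tE[N(s)]\,ds .$$

The policy $PS$-$(1,K)$ of [1] admits every call for which there is room, and gives the calls the whole server. It leaves the $\tau$-class a fraction $1/a_0$ of the time, where $a_0=\sum_{j=0}^K\rho_\epsilon^j$. We assume throughout that

$$1/a_0<\rho_\tau<1. \tag{1}$$

Thus the $\tau$-class is stable on its own, but unstable under $PS$-$(1,K)$. The server is fully loaded at block probability $p^*=1-(1-\rho_\tau)/\rho_\epsilon$. We study the lower boundary of the achievable region,

$$S^*(\delta)=\inf\{E[S_\tau]:P_B\le p^*+\delta/\rho_\epsilon\},\qquad 0<\delta\le\tfrac12 .$$

For exponential $B$ with rate $\mu_\tau$, the static law of [1] gives $1/(\mu_\tau\delta)$ at this block probability.

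We write $\ell=\log(1/\delta)$. Positive constants $c,C$ may change from line to line. They may depend on the rates, on $K$ and on the law of $B$, but **never on the label or on $\delta$**.

### B. The slow clock

Let $\Psi$ be an $\epsilon$-busy period under $PS$-$(1,K)$. It has an exponential moment, and $\lambda_\epsilon E[\Psi]=a_0-1$.

Erase these periods from the time axis. On the remaining *slow clock*, $\tau$-jobs are served at unit rate and arrive in Poisson batches. A batch is either a single arrival or the non-empty set of arrivals during an erased period.

Let $\Lambda$ be the batch rate, $M$ the number of jobs in a batch, and $J$ their total size. Then $\Lambda E[M]=a_0\lambda_\tau$, and $M$ has an exponential moment. With $\kappa(\theta)=\lambda_\tau(1-E[e^{-\theta B}])$, define

$$\psi(\theta)=\theta-\Lambda\big(1-E[e^{-\theta J}]\big)=\theta-\kappa(\theta)-\lambda_\epsilon\big(1-E[e^{-\kappa(\theta)\Psi}]\big). \tag{2}$$

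This function is strictly convex and tends to infinity. Also $\psi(0)=0$ and $\psi'(0)=1-a_0\rho_\tau<0$. It therefore has a unique positive root, which we call $\gamma$.

## III. A Ladder Law

Define the **reserve value** of an unfinished job with label $\sigma$ and age $s$ as

$$v(\sigma,s)=-\log E\big[e^{-\gamma(B-s)}\mid\sigma,\ B>s\big].$$

The largest value that a job attains in its lifetime is

$$Z=\sup_{0\le s<B}v(\sigma,s).$$

It is almost surely finite, by Doob's maximal inequality and the bound $v\le\gamma E[B\mid\sigma,B>s]$.

Let $\zeta(x)=\inf\{s:v(\sigma,s)>x\}$, an age determined by the label. Then $\{Z>x\}=\{\zeta(x)<B\}$. On this event $v(\sigma,\zeta(x))\ge x$, because $v$ is right-continuous in $s$.

The **ladder** of the label is

$$G(y)=\inf\{x\ge1:P(Z>x)\le e^{-y}\},\qquad y_0=0,\quad y_{k+1}=y_k+G(y_k).$$

Its length is $n(\delta)=\min\{k:y_k\ge\ell\}$.

**Theorem 1.** *Assume (1), and that $E[B^q]<\infty$ for some $q>1$. For every label and every $\delta\in(0,\frac12]$,*

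$$\boxed{\;c\,n(\delta)\le S^*(\delta)\le C\,n(\delta).\;}$$

The intuition is as follows. A stock of jobs with total value $y$ is exhausted at a rate of about $e^{-y}$. It therefore lasts long enough to find a job of rarity $e^{-y}$, which adds $G(y)$ to the stock.

We will use a scaling property. Let $r\ge1$ be an integer and $(\eta_k)$ a non-negative sequence. Since $G$ is nondecreasing, induction gives

$$\begin{aligned}\eta_{k+1}\ge\eta_k+G(\eta_k)/r\ \text{ for all }k\quad&\Longrightarrow\quad\eta_{rk}\ge y_k,\\ \eta_0=0,\ \ \eta_{k+1}\le\eta_k+rG(\eta_k)\ \text{ for all }k\quad&\Longrightarrow\quad\eta_k\le y_{rk}.\end{aligned} \tag{3}$$

The lower bound rests on the next lemma, proved in Appendix A. Put $T(x)=\lambda_\tau E[B;Z>x]$.

**Lemma 1.** *Let $\xi$ be a nondecreasing map from the non-negative integers to the positive integers, with*

$$T(\xi(y))\le A(1+y)^{-4}e^{-y}\quad\text{for all }y.$$

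*Set $w_0=0$, $w_{k+1}=w_k+\xi(w_k)$ and $k^*=\min\{k:w_k>\ell/2\}$. Then*

$$\lambda_\tau S^*(\delta)\ge\max\{\rho_\tau,\ k^*-C(1+A)\}.$$

*Proof of the lower bound in Theorem 1.* Take $r=\lceil2q/(q-1)\rceil$ and $\xi(y)=\lceil G(ry)\rceil\le2G(ry)$. Hölder's inequality gives $T(\xi(y))\le Ce^{-2y}$, so Lemma 1 applies with $A\le C$.

By (3), $rw_k\le y_{2rk}$. Hence $y_{2rk^*}\ge\ell$, that is, $k^*\ge n(\delta)/(2r)$. The additive constant is absorbed using $\lambda_\tau S^*\ge\rho_\tau$. ∎

## IV. Reserve Schedulers

A reserve scheduler has $L$ **seats** for $\tau$-jobs and a **gate** for calls. It follows these rules.

- Admitted calls share the whole server equally. A call that finds between $1$ and $K-1$ others is admitted. A call that finds none is admitted if and only if the gate is open.
- When no call is present, unseated jobs are served first, in pre-emptive last-come-first-served (LCFS) order.
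- The scheduler may **rush** a seated job, meaning serve it with the gate closed. To **clear** a job is to rush it to completion.
- The gate is closed exactly when an unseated job is present or a job is being rushed.

The slow clock now runs only when the gate is open and no call is present. Jobs arriving while it runs, or during an $\epsilon$-busy period, form batches as in Section II-B. A batch of the second kind is offered seats when its busy period ends. All other arrivals remain unseated. On the slow clock, seated jobs are served at unit rate and rushing takes no time.

*Levels.* Give each job an independent uniform variable $U$. Choose ages $\zeta_0\le\zeta_1\le\cdots$ in $[0,\infty]$, as functions of $(\sigma,U)$, and numbers $x_n\ge0$. A job **qualifies** for level $n$ if $\zeta_n<B$. We require that

$$p_n:=P(\zeta_n<B)>0,\qquad v(\sigma,\zeta_n)\ge x_n\ \text{ for qualifying jobs}.$$

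Also choose integers $d\ge1$, $n_0\ge0$, and $1\le m_n\le n$ for $n>n_0$.

*Procedures.* A run of the procedure $\mathcal P_n$ starts with a new batch. It **fails** if it runs out of jobs. If it **succeeds**, it returns one qualifying job at age $\zeta_n$ and clears its other jobs.

For $n\le n_0$, the procedure is a first-come-first-served queue with $d$ seats. Overflow jobs remain unseated. It succeeds when the job in service is unfinished at age $\zeta_n$.

For $n>n_0$, write $m=m_n$. The procedure has two stages.

1. Seat the first $\min(M,m)$ jobs of the batch and serve them in order. Each new batch interrupts them and starts a run of $\mathcal P_{n-m}$. When such a run succeeds, clear the initial jobs and call the returned job the **anchor**.
2. Serve the anchor. Each new batch interrupts it and starts a run of $\mathcal P_{n-1}$. When such a run succeeds, rush the anchor until it completes or reaches age $\zeta_n$. If it completes, the returned job becomes the anchor. As soon as an anchor is unfinished at age $\zeta_n$, succeed and return it.

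By induction, $\mathcal P_n$ uses at most $d+n$ seats. The scheduler $\beta_n$ has $L=d+n$ seats. It starts $\mathcal P_n$ whenever a batch finds no procedure running, and clears any job that is returned.

### A. Blocking probability of the $\epsilon$-class

Put $z=E[e^{-\gamma B}]$ and $c_0=-2\psi(\gamma/2)/\gamma$. Both lie in $(0,1)$. The following is proved in Appendix B.

**Lemma 2.** *Suppose that numbers $e_n\in(0,\frac12]$ satisfy*

$$\frac{2\Lambda z^{d-1}}{\gamma p_n}\le e_n\qquad(n\le n_0), \tag{4}$$

*and, for $n>n_0$ and $m=m_n$,*

$$(1-c_0)e_{n-m}+\frac\Lambda\gamma\Big[P(M>m)+e^{-x_{n-m}/2}+\frac{p_{n-1}}{p_n}e^{-(1-e_{n-1})x_{n-1}}\Big]\le e_n. \tag{5}$$

*Then $\mathcal P_n$ terminates almost surely, and succeeds with probability at least $(1-e_n)\gamma/\Lambda$.*

Under these conditions, let $I(t)$ be the idle time of $\beta_n$ up to slow time $t$. The expected number of runs of $\mathcal P_n$ begun by then is $\Lambda E[I(t)]$. Each succeeds with probability at least $\gamma/(2\Lambda)$, whatever the past. Each success uses a different qualifying job, and at most one run is unfinished. Therefore

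$$\tfrac\gamma2E[I(t)]\le a_0\lambda_\tau p_nt+1. \tag{6}$$

The idle time up to real time $t$ is at most $I(t)$, and the expected $\tau$-service is at most $\rho_\tau t$. The remaining time serves admitted calls. Hence

$$P_B\le p^*+\frac{2a_0\lambda_\tau}{\gamma\rho_\epsilon}\,p_n. \tag{7}$$

### B. Expected sojourn time of the $\tau$-class

Let $D$ be the mean length of an $\epsilon$-busy period started with $K$ calls. No new $\epsilon$-busy period begins while an unseated job is present.

Under pre-emptive LCFS, the time a job spends unseated is thus at most an $M/G/1$ busy period. The initial work of that period is the job's size plus the remainder of the current $\epsilon$-busy period. Its mean length is at most $(E[B]+D)/(1-\rho_\tau)$. Adding the seated jobs gives

$$\lambda_\tau E[S_\tau]\le L+\frac{\lambda_\tau(E[B]+D)}{1-\rho_\tau}. \tag{8}$$

### C. Attaining the ladder law

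*Proof of the upper bound in Theorem 1.* Fix an integer $m\ge1$ and a number $x^*\ge4$ such that

$$\frac\Lambda\gamma\big[P(M>m)+3e^{-x^*/4}\big]\le\frac{c_0}2 .$$

Since $G\ge1$, there is an $n'\le n(\delta)+C$ with $(4a_0\lambda_\tau/\gamma)e^{-y_{n'}}\le\delta$.

Let $k_0$ be the first $k$ for which $G(y_k)\ge2x^*$ or $k=n'$. Then $y_{k_0}\le2x^*n'$. Take $e_n=\frac12$ throughout, and choose $d\le Cn(\delta)$ with $2\Lambda z^{d-1}e^{y_{k_0}}/\gamma\le\frac12$.

If $k_0=n'$, use $\beta_0$ with $x_0=0$. Set $\zeta_0=0$ when $U\le e^{-y_{n'}}$, and $\zeta_0=\infty$ otherwise. Then (4) holds, and (7) and (8) give the result.

If $k_0<n'$, take $n_0=m_n=m$ and set

$$\eta_n=y_{k_0}\ \ (n\le m),\qquad x_n=G(\eta_n)/2,\qquad\eta_{n+1}=\eta_n+x_n/4\ \ (n\ge m).$$

Here $x^*\le x_n<G(\eta_n)$, so $u_n:=e^{-\eta_n}/P(Z>x_n)\le1$. Let $\zeta_n=\zeta(x_i)$ for the least $i\ge n$ with $U\le u_i$, and $\zeta_n=\infty$ if there is none. These ages are nondecreasing in $n$, and qualifying jobs have $v(\sigma,\zeta_n)\ge x_n$.

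A job qualifies for level $n$ exactly when $Z>x_i$ and $U\le u_i$ for some $i\ge n$. These events coincide for $i\le m$, and afterwards $\eta_i$ increases by at least one per step. Thus

$$e^{-\eta_n}\le p_n\le2e^{-\eta_n}.$$

This gives (4). It also gives $p_{n-1}/p_n\le2e^{x_{n-1}/4}$, and hence (5).

Finally take $n=m+8n'$. By (3), $\eta_n\ge y_{n'}$. By (7) and (8), $\beta_n$ meets the blocking constraint with $E[S_\tau]\le Cn(\delta)$. ∎

## V. Threshold SRPT Policies

With exact sizes, a policy with one parameter suffices in the exponential model of [1].

Under **$SRPT$-$L$**, a call that finds no other call is admitted if and only if $N\le L$. Other calls are admitted if there is room. Calls share the whole server, and $\tau$-jobs are served by SRPT when no call is present.

**Theorem 2.** *Assume (1). Let $B$ be exponential with rate $\mu_\tau$, let $\sigma=B$, and put $b=1+\gamma/\mu_\tau$. Then*

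$$\boxed{\;S^*(\delta)=\frac{\log\log(1/\delta)}{\lambda_\tau\log b}+O(1).\;}$$

*The upper bound is attained by $SRPT$-$L$, which for every $L\ge1$ satisfies*

$$P_B\le p^*+C\exp(-c\,b^L),\qquad\lambda_\tau E[S_\tau]\le L+C. \tag{9}$$

The proof is in Appendix C. A scheduler that knows the sizes can simulate any label, so the lower bound holds for every label.

*The short-frequent job limit.* Fix $\rho_\epsilon$ and $K$, and let $\mu_\epsilon\to\infty$ as in [1]. Then $\Psi$ is a fixed random variable divided by $\mu_\epsilon$. Hence $\psi(\theta)\to\theta-a_0\kappa(\theta)$, and

$$b\to a_0\rho_\tau .$$

## VI. Examples

### One bit

**Corollary 1.** *Under the assumptions of Theorem 1, let the label be the parity of $\lfloor\log_2B\rfloor$. Then $S^*(\delta)$ is at most $C$ times its value with exact sizes.*

*Proof.* Suppose $2^k\le B<2^{k+1}$. At age $2^{k-1}$ the job is unfinished, and its label rules out all sizes in $[2^{k-1},2^k)$. Its remaining size is then known to be at least $2^{k-1}$. Thus $Z\ge\gamma B/4$, whereas exact sizes give $Z=\gamma B$.

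So $G$ is at least a quarter of its value for exact sizes. By (3), the ladder is at most four times as long. Apply Theorem 1 to both labels. ∎

### Size intervals

**Corollary 2.** *Assume (1), and let $B$ be exponential. Let the label identify which of at most $m$ intervals contains $B$, with the partition optimized for each $\delta$. Then, uniformly in $m\ge1$ and $\ell\ge2$,*

$$S^*(\delta)=\Theta\Big(\min_{1\le j\le m}j\,\ell^{1/j}\Big).$$

*Proof.* Given the interval, the remaining size decreases stochastically with age, so $Z=v(\sigma,0)$. If the interval has left end $t$, then $\gamma t\le Z\le\gamma t+\log b$. On $y\ge1$, the function $G$ therefore takes at most $m$ values and satisfies $G(y)\le Cy$.

Starting from $y_1=1$, divide the ladder into $j\le m$ runs on which $G$ is constant. A run of $n_i$ steps multiplies $y$ by at most $Cn_i$. The arithmetic–geometric mean inequality gives $\ell\le(Cn(\delta)/j)^j$, so $n(\delta)\ge cj\ell^{1/j}$.

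Conversely, fix $j\le m$ and cut at the points $\ell^{i/j}/\mu_\tau$, for $1\le i<j$. Then $G(y)\ge(b-1)\ell^{i/j}$ when $y>\ell^{i/j}$, and $G\ge1$ always. The ladder crosses each of the $j$ resulting ranges in at most $C\ell^{1/j}$ steps.

The constants of Theorem 1 do not depend on the partition, so the claim follows. ∎

In particular, the best "short or long" bit gives order $\sqrt\ell$, while the parity bit gives order $\log\ell$.

### Heavy tails

Here age is informative even without a label. Under (1), Theorem 1 gives the following orders for $S^*(\delta)$ as $\delta\to0$.

| $P(B>x)$ | No label | Parity bit or exact size |
|---|---|---|
| $e^{-\mu_\tau x}$ | $\ell$ | $\log\ell$ |
| $e^{-x^\alpha}$, $0<\alpha<1$ | $\ell/\log\ell$ | $\log\log\ell$ |
| $(1+x)^{-\alpha}$, $\alpha>1$ | $\log\ell$ | $\log^*\ell$ |

Here $\log^*\ell$ is the number of logarithms needed to bring $\ell$ below one. For the last column $Z=\gamma B$, so $G(y)$ has order $1+y$, $1+y^{1/\alpha}$ and $e^{y/\alpha}$ respectively.

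With no label, $Z$ is constant in the first row. In the other rows the hazard rate $r(s)$ decreases, so $v$ increases with age. For $s\ge1$,

$$e^{-\gamma-r(1)}\,r(s+1)\le e^{-v(s)}\le r(s)/\gamma .$$

Hence $Z=(1-\alpha)\log(1+B)+O(1)$ in the second row, and $Z=\log(1+B)+O(1)$ in the third. The corresponding $G(y)$ have orders $\log(2+y)$ and $1+y$. Counting ladder steps gives the table.

## VII. Conclusions and Future Work

Near capacity, the optimal sojourn time has the order of the length of an explicit ladder. The label enters only through the distribution of $Z$. In the exponential model of [1], size information reduces the static order $1/\delta$ to $\log\log(1/\delta)$, and no scheduler of Section II does better.

Our results concern mean sojourn times, and the few jobs held in reserve may wait very long. It would be useful to know the boundary under a constraint on individual delays. The leading constants for general labels, and the critical case $a_0\rho_\tau=1$, are not settled here.

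## Appendix A: Proof of Lemma 1

Fix a scheduler with $P_B\le p^*+\delta/\rho_\epsilon$ and $E[S_\tau]<\infty$.

**Step 1: unused capacity.** There are times $t_j\to\infty$ at which $E[N(t_j)]$ is bounded. For every $y$, the remaining $\tau$-work $W$ satisfies

$$E[W(t)]\le yE[N(t)]+\lambda_\tau tE[B;B>y].$$

Thus $E[W(t_j)]=o(t_j)$, and the average rate of $\tau$-service over $[0,t_j]$ tends to $\rho_\tau$. In particular $\lambda_\tau E[S_\tau]\ge\rho_\tau$.

The expected $\epsilon$-service equals the expected number of completed calls divided by $\mu_\epsilon$. So the average unused capacity over $[0,t_j]$ is at most $2\delta$ for large $j$. Fix such a $j$. From now on, $P$ and $E$ refer to the system at a uniformly chosen time in $[0,t_j]$.

**Step 2: a drift bound.** We use an exponential test function, in the manner of Kingman [13]. Write $s_i$ for the age of job $i$, and $\zeta^{i}(x)$ for its value of $\zeta(x)$. Summing over the jobs present, set

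$$W_x=\sum_i\big(\min\{B_i,\zeta^{i}(x)\}-s_i\big)^+ .$$

Let $u$ be the rate given to calls. Between arrivals, write the rate of decrease of $W_x$ as $1-u-\omega$. The rate $\omega\ge0$ is either unused or spent on jobs past age $\zeta(x)$. Hence $E[\omega]\le2\delta+T(x)$.

Fix $\theta\in(\gamma,2\gamma]$, and put $\kappa=\kappa(\theta)$ and $\chi=\psi(\theta)/a_0>0$. Let $\Psi_i$ be the $PS$-$(1,K)$ busy period started with $i$ calls. Define $h(i)=E[e^{-(\kappa+\chi)\Psi_i}]$, so that $h$ decreases and $h(0)=1$.

Consider $H=h(i)e^{-\theta W_x}$, where $i$ is the current number of calls. A $\tau$-arrival adds at most $B$ to $W_x$, and blocking a call can only increase the drift of $H$. The drift is therefore at least $e^{-\theta W_x}\Delta(i,u)-\theta\omega$, where

$$\Delta(i,u)=\big(\theta(1-u)-\kappa\big)h(i)+\lambda_\epsilon1_{\{i<K\}}\big(h(i+1)-h(i)\big)+u\mu_\epsilon\big(h(i-1)-h(i)\big).$$

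When $i=0$ we have $u=0$, and the last term is absent.

For $i\ge1$, the first-step equation for $h$ gives $\Delta(i,1)=\chi h(i)$.

The passage from $i+1$ calls to $i$ is a busy period with room for $K-i$ calls, so it is stochastically at most $\Psi$. Thus $h(i+1)/h(i)\ge h(1)$, and by (2),

$$\frac{\Delta(i,0)}{h(i)}\ge\theta-\kappa-\lambda_\epsilon\big(1-h(1)\big)\ge\psi(\theta)-\chi\lambda_\epsilon E[\Psi]=\chi .$$

Since $\Delta$ is affine in $u$, the drift of $H$ is at least $\chi H-\theta\omega$ under every control.

Now $H$ starts at one and never exceeds one. Dynkin's formula therefore gives $\chi E[H]\le\theta E[\omega]$. Also $h(K)\ge c$, and $\psi(\theta)\ge\psi'(\gamma)(\theta-\gamma)$ with $\psi'(\gamma)>0$. We conclude that

$$E[e^{-\theta W_x}]\le C\,\frac{\delta+T(x)}{\theta-\gamma}. \tag{10}$$

**Step 3: from work to reserve values.** Let $v_i$ be the current value of job $i$, and put $V_x=\sum_iv_i1_{\{v_i\le x\}}$. Only jobs with $v_i\le x$ contribute to $W_x$.

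The observed history restricts the size of an unfinished job only through its label and the event $B_i>s_i$. Given that history, the remaining sizes are thus independent, with the laws used to define $v_i$. Jensen's inequality gives

$$E[e^{-\theta W_x}\mid\text{history}]\ge e^{-(\theta/\gamma)V_x}.$$

Take $\theta=\gamma(1+\frac1{1+y})$. Markov's inequality and (10) give

$$P(V_x\le y)\le C(1+y)e^{y}\big(\delta+T(x)\big). \tag{11}$$

**Step 4: counting jobs.** Call an integer $y\in[0,\ell/2]$ *bad* if $V_{\xi(y)}\le y$. In this range $\delta\le e^{-2y}$. By (11), $y$ is bad with probability at most $C(1+A)(1+y)^{-3}$.

Let $Y$ be one more than the largest bad integer, or zero if none is bad. Then

$$E[Y]\le\sum_y(1+y)P(y\text{ is bad})\le C(1+A).$$

We claim that whenever $Y+i\le k^*$, at least $i$ jobs are present and the $i$ smallest values sum to at most $w_{Y+i}$. This is trivial for $i=0$.

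Suppose it holds for $i$, with $k=Y+i<k^*$. Since $Y\le k\le w_k\le\ell/2$, the integer $w_k$ is not bad. The values not exceeding $\xi(w_k)$ therefore sum to more than $w_k$, so there are more than $i$ of them. The $i+1$ smallest then sum to at most $w_k+\xi(w_k)=w_{k+1}$. This proves the claim.

It follows that $N\ge k^*-Y$. Take expectations and let $j\to\infty$. ∎

## Appendix B: Proof of Lemma 2

We argue by induction on $n$, adding one statement to the hypothesis:

> Given success of $\mathcal P_n$, the triple $(\sigma,U,B)$ of the returned job has the law of a generic job conditioned on $\zeta_n<B$.

Distinct runs at the same level use fresh arrivals, so their outcomes are independent.

**The case $n\le n_0$.** The jobs entering service are IID, and the procedure returns the first that qualifies. This gives termination and the added statement.

Let $Q_j$ be the number seated after the $j$th service, imagining that a qualifying job is also served to its end. Let $A_j$ count the arrivals during that service. Then

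$$Q_0=\min(M,d),\qquad Q_j=\min(Q_{j-1}+A_j,\,d)-1 .$$

By (2), $E[z^M]=E[e^{-\gamma J}]=1-\gamma/\Lambda$. Consequently

$$E[z^{A_j}]=E\big[e^{-\Lambda B(1-E[z^M])}\big]=z .$$

So $z^{Q_j}$ increases by at most $z^{d-1}$ per step in conditional mean.

Stop when $Q_j=0$ or job $j$ qualifies. The mean number of steps is at most $1/p_n$. Failure requires stopping at $Q_j=0$, so optional stopping gives

$$P(\text{failure})\le E[z^{Q_0}]+\frac{z^{d-1}}{p_n}\le1-\frac\gamma\Lambda+\frac{2z^{d-1}}{p_n}.$$

Now use (4).

**The case $n>n_0$.** Put $\phi_i=(1-e_i)\gamma$. Suppose work $R$ is served while each new batch starts a run of $\mathcal P_i$, with $i<n$. Measured in service given to this work, successes form a Poisson process of rate at least $\phi_i$. Given $R$, the work is exhausted before any success with probability at most $e^{-\phi_iR}$.

Stage 1 therefore fails with probability at most

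$$E[e^{-\phi_{n-m}J}]+P(M>m).$$

An anchor returned by $\mathcal P_i$ has a remaining size $R$ with $E[e^{-\gamma R}]\le e^{-x_i}$, by the added statement. By Jensen's inequality, it causes failure in stage 2 with probability at most

$$E[e^{-\phi_{n-1}R}]\le e^{-(1-e_{n-1})x_i}.$$

For the first anchor $i=n-m$, and this is at most $e^{-x_{n-m}/2}$.

Each later anchor comes from $\mathcal P_{n-1}$. Given that it is installed, it qualifies for level $n$ with probability $p_n/p_{n-1}$, independently of the earlier anchors. A qualifying anchor always ends the run in success, since it reaches age $\zeta_n$ either in ordinary service or when rushed. So the expected number of later anchors is at most $p_{n-1}/p_n$.

Each anchor, like the initial batch, is interrupted only finitely often. Hence the run terminates. It returns the first anchor that qualifies, which proves the added statement.

Denote the square bracket in (5) by $\varepsilon_n$. Summing the failure probabilities and using (2),

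$$\Lambda\,P(\text{success})\ge\phi_{n-m}-\psi(\phi_{n-m})-\Lambda\varepsilon_n .$$

Convexity of $\psi$ on $[\gamma/2,\gamma]$ gives $-\psi(\phi_{n-m})\ge c_0\gamma e_{n-m}$. By (5), the right side is at least $(1-e_n)\gamma$. ∎

## Appendix C: Proof of Theorem 2

**Lower bound.** Here $Z=\gamma B$, and

$$T(x)=\lambda_\tau(x/\gamma+1/\mu_\tau)\,e^{-x/(b-1)}.$$

Lemma 1 applies, with $A\le C$, to

$$\xi(y)=1+\big\lceil(b-1)\big(y+5\log(1+y)\big)\big\rceil .$$

We have $w_1=1$ and $bw_k\le w_{k+1}\le bw_k+C\log(2+w_k)$. The first inequality shows that $\sum_{k\ge1}\log(2+w_k)/w_k$ converges. The second then gives $w_k\le Cb^k$. Thus $k^*\ge\log_b\ell-C$.

**A matching reserve scheduler.** For $n\ge n_0$, set

$$x_n=b^n(1+n^{-1/2}),\qquad e_n=n^{-2},\qquad m_n=\lceil\sqrt n\,\rceil .$$

For $n<n_0$, set $x_n=x_{n_0}$ and $e_n=e_{n_0}$. If $n_0$ is large, $x_n$ is nondecreasing. Let $\zeta_n=0$ when $\gamma B\ge x_n$, and $\zeta_n=\infty$ otherwise. Then $p_n=e^{-x_n/(b-1)}$.

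For $n>n_0$, the logarithm of the last term in the bracket of (5) is

$$\frac{x_n-bx_{n-1}}{b-1}+e_{n-1}x_{n-1}\le-\frac{b^nn^{-3/2}}{2(b-1)}+\frac{2b^{n-1}}{(n-1)^2}.$$

Also $x_{n-m_n}\ge b^{n-m_n}$, and $M$ has an exponential tail. So the bracket is $o(n^{-2})$, while $e_{n-m_n}\le(1+o(1))n^{-2}$. Both estimates are uniform in $n_0<n$. Hence (5) holds once $n_0$ is large. We then choose $d$ large enough for (4).

With $L=d+n$ seats, (6) bounds the idle fraction on the slow clock by $C\exp(-cb^L)$.

**Comparison with $SRPT$-$L$.** We use sums of largest remaining sizes, as in Smith's proof of the optimality of SRPT [8].

The slow clock of $SRPT$-$L$ runs when $N\le L$ and no call is present. Feed it and the reserve scheduler the same batches on their slow clocks. For $0\le j\le L$, let $\Sigma_j$ be the sum of the $j$ largest remaining sizes under $SRPT$-$L$, padded with zeros. Let $\Sigma'_j$ be the same sum for the seated jobs of the reserve scheduler.

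We check that the inequalities $\Sigma_j\ge\Sigma_j'$ are preserved.

- Adding a job of size $x$ replaces $\Sigma_j$ by $\max(\Sigma_j,\Sigma_{j-1}+x)$. This map is monotone.
- Rushing jobs, or leaving them unseated, can only lower $\Sigma_j'$. Extra arrivals, and SRPT service while $N>L$, do not lower $\Sigma_j$.
- Suppose the clocks run from $s$ to $t$ without a batch. Then $\Sigma_L$ and $\Sigma'_L$ are the total workloads, and each falls at unit rate until it is zero. Moreover,
$$\Sigma_j(t)=\min\{\Sigma_j(s),\Sigma_L(t)\}\ge\min\{\Sigma'_j(s),\Sigma'_L(t)\}\ge\Sigma'_j(t).$$

So $SRPT$-$L$ idles only when the reserve scheduler does. The argument for (7) gives the first bound in (9). The values $L<d$ are covered by enlarging $C$.

For the second bound, consider the jobs outside the $L$ largest. They form an SRPT queue, to which an arrival of size $B$ adds at most one job, of size at most $B$. No $\epsilon$-busy period begins while this queue is non-empty.

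For a given input and available capacity, SRPT minimizes the number present at all times [7]. We may therefore bound this queue by its pre-emptive LCFS version, and the argument for (8) applies.

Taking $L=\log_b\ell+O(1)$ in (9) completes the proof. ∎
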